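# Answering Counting Queries Privately with Only Clifford Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can apply Clifford gates to one-time-padded quantum data without contacting the client. Mukherjee, Asghar and Brennen asked which counting queries on a basis-encoded dataset can be answered this way. We study the question for public, non-adaptive Clifford circuits with arbitrary data-independent ancillas, whose decrypted reply must itself be differentially private. The answer depends on the number of copies of the encoding.

With $n$ rows and at most $n^{1-\Omega(1)}$ copies, polynomially many rows suffice for a small constant error exactly when the query has polynomial approximate Fourier spectral norm. This holds for constant $\epsilon$ and a small enough inverse-polynomial $\delta$. The inner-product query then needs exponentially many rows.

With polynomially many copies, and blank rows appended to the dataset, this barrier disappears. CNOT gates and a classical random ancilla answer every query that has a polynomial-size formula, with $(\epsilon,\delta)$-differential privacy and expected error at most $3/(\epsilon n)$ for $\epsilon\le1$. Without blank rows, no number of copies attains error $O(1/(\epsilon n))$ for all such queries when $\delta=o(1/n)$.

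## 1 Introduction

We consider the three parties of Mukherjee, Asghar and Brennen [1]. A client $\mathcal C$ holds a dataset of $n$ rows, each of $m$ bits. It encrypts copies of the dataset's basis encoding with the quantum one-time pad (QOTP) and uploads them to a server $\mathcal S$. An analyst $\mathcal T$ later asks what fraction of the rows satisfy some condition. The server computes on the ciphertexts, and the client removes the pad from the result and forwards it.

Clifford gates are the inexpensive part of this scheme, since they only change the keys. The query circuits of [1] also contain Toffoli gates, whose evaluation involves the client. That work identifies one case that avoids them, a test of a single binary attribute, and leaves open which other queries do.

We formalize the question by requiring the decrypted reply to be differentially private. Some such requirement is needed, since otherwise the server could return all its copies and leave the work to the client. A Clifford server can compute parities and add a secret random string to them, so one might expect it to be limited to queries that are well approximated by parities. We show that this is true when copies are scarce and can fail badly when they are plentiful. Our contributions are as follows.

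- **A characterization for few copies.** Let $A(q)$ be the approximate spectral norm of the query $q$. A simple mechanism reaches constant error with $\mathrm{poly}(A(q)+2)$ rows and copies (Theorem 5). This covers every query built from a constant number of equality and range predicates. Conversely, with at most $n^{1-\Omega(1)}$ copies, error $1/6$, constant $\epsilon$ and a small inverse-polynomial $\delta$, every Clifford mechanism needs $n\ge A(q)^{\Omega(1)}$ (Theorem 6). The bound allows joint operations on all copies, magic-state ancillas, and quantum replies of any length. Its main step shows that privacy prevents the reply from detecting the coherence of the encoding.

- **Universality for many copies.** Suppose the client appends blank rows. For $n\ge\tilde\Omega(m/\epsilon^2)$, it is enough to append $3n$ of them. Polynomially many copies then let a CNOT circuit run any private mechanism that has polynomial-size formulas, at a small extra cost in $\epsilon$ and $\delta$ (Theorem 8). In particular, every predicate query of polynomial size is answered blindly and non-interactively, with error within a factor 3 of the Laplace mechanism (Corollary 2).

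- **The need for both resources.** For inner product with polynomially many rows and copies, error $1/6$, $\epsilon\le1$ and negligible $\delta$, each row must be sampled $\Omega(m/\log m)$ times on average, with or without padding (Section 4.3). Without padding, error $O(1/(\epsilon n))$ is out of reach for this query when $\delta=o(1/n)$, however many copies are used (Theorem 7).

## 2 Background

### 2.1 Differential Privacy

A dataset is $D=(x_0,\dots,x_{n-1})$ with $x_i\in\{0,1\}^m$ and $n\ge2$. Two datasets are neighbours if they differ in one row. A counting query is a function $q:\{0,1\}^m\to\{0,1\}$, and its answer is $q(D)=\frac1n\sum_i q(x_i)$. We assume throughout that $q$ is not constant. An *effect* is an operator $E$ with $0\preceq E\preceq I$.

**Definition 1** ([2, 4]). A family of states $\rho_D$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbours $D,D'$ and all effects $E$,
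$$\operatorname{tr}(E\rho_D)\le e^\epsilon\operatorname{tr}(E\rho_{D'})+\delta .$$

Applying a fixed channel preserves this property. For datasets that differ in $k$ rows, iterating the definition gives $\operatorname{tr}(E\rho_D)\le e^{k\epsilon}(\operatorname{tr}(E\rho_{D'})+k\delta)$. The privacy parameters of independent classical mechanisms add.

**Theorem 1** (Gaussian mechanism [3, Theorem A.1]). *Let $0<\epsilon<1$, and let a vector-valued function change by at most $\Delta$ in Euclidean norm between neighbours. Adding independent Gaussian noise of standard deviation $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate is $(\epsilon,\delta)$-DP.*

### 2.2 Quantum Encoding of Datasets

Write row indices with $b=\lceil\log_2 n\rceil$ bits, and fix a table size $N\ge n$. The table has *records* $r_i=(1,i,x_i)$ for $i<n$, followed by all-zero *blank* records $r_i=0$ for $n\le i<N$. Its basis encoding is
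$$|\phi_D\rangle=\frac1{\sqrt N}\sum_{i<N}|i\rangle|r_i\rangle .$$
We call the encoding *unpadded* when $N=n$. In that case $X$ and CNOT gates convert it to and from $n^{-1/2}\sum_i|i\rangle|x_i\rangle$, the encoding of [1].

### 2.3 Codes, Hashing and Formulas

Section 5 uses three known results. We write $h_2$ for binary entropy. Distances between distributions are in total variation.

**Theorem 2** (Polar codes [6, Theorem 1]). *Fix $0<p<1/2$. There are constants $a,\mu$ such that, for every $\gamma>0$ and every power of two $\kappa\ge a\gamma^{-\mu}$, there is a binary linear code of length $\kappa$ and rate at least $1-h_2(p)-\gamma$ with the following properties. It is constructed and decoded in time $\mathrm{poly}(\kappa)$. Its block error probability on the binary symmetric channel with crossover probability $p$ is at most $2^{-\kappa^{0.49}}$.*

**Theorem 3** (Leftover hashing [7, Lemmas 2.2 and 2.4]). *Let $e$ be uniform on $\Omega\subseteq\{0,1\}^\kappa$, let $f(e)$ have $r$ bits, and let $G$ be an independent uniform $w\times\kappa$ binary matrix. Then $(G,f(e),Ge)$ is within $\frac12\sqrt{2^{r+w}/|\Omega|}$ of $(G,f(e),U)$, where $U$ is an independent uniform string.*

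**Theorem 4** (Barrington [8], with formula balancing [9]). *A Boolean formula of size $s$ can be converted in polynomial time into a sequence of $\mathrm{poly}(s)$ elements of $S_5$, each a function of one input bit. Their product is the identity when the formula is false and a fixed 5-cycle when it is true.*

## 3 Predicate Queries and Clifford Mechanisms

### 3.1 Clifford Mechanisms

**Definition 2.** A *Clifford mechanism* with $t$ copies works as follows. Public coins select a Clifford circuit, an ancilla state and a set of output qubits. These may depend on the query but not on $D$. The circuit is applied to $|\phi_D\rangle^{\otimes t}$ and the ancilla. The *reply* $\rho_D$ consists of the coins and the output qubits.

The mechanism is $(\epsilon,\delta)$-DP if the family $\rho_D$ is. It has *error* $\alpha$ if some measurement of the reply gives $\hat a\in[0,1]$ with $\mathbb E|\hat a-q(D)|\le\alpha$ for every $D$.

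The ancilla is an arbitrary mixed state, and it holds all of the server's secret randomness. Computational-basis measurements are included, because each is a CNOT onto a discarded qubit. The circuit may not depend on measurement outcomes.

Our lower bounds use one property of such mechanisms, the same one that makes decryption possible. Write $\mathcal E$ for the channel from the $t$ copies to the reply.

**Lemma 1** (Covariance). *For every Pauli operator $P$ on the copies there is a unitary $U_P$ on the reply, with $U_I=I$, such that $\mathcal E(P\rho P^\dagger)=U_P\,\mathcal E(\rho)\,U_P^\dagger$ for all $\rho$.*

*Proof.* For fixed coins, moving $P$ through the circuit gives a tensor product of Paulis. The factors on discarded qubits have no effect. Let $U_P$ apply the remaining factors, controlled on the coins. ∎

### 3.2 The Approximate Spectral Norm

Let $\chi_v(x)=(-1)^{v\cdot x}$, and expand real functions as $g=\sum_v\hat g(v)\chi_v$. Define
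$$A_\alpha(q)=\min\Big\{\sum_{v\ne0}|\hat g(v)|\;:\;\max_x|g(x)-q(x)|\le\alpha\Big\},\qquad A(q)=A_{1/3}(q).$$
Omitting the constant term changes the usual definition by at most 2.

The full norm $\sum_v|\hat g(v)|$ is submultiplicative. There is a fixed polynomial that maps $[-\frac13,\frac13]$ close to 0 and $[\frac23,\frac43]$ close to 1. Composing $g$ with it shows that
$$A_{1/12}(q)\le (A(q)+2)^{O(1)}.\tag{1}$$

**Example 1.** The indicator of a subcube has full norm 1. Hence a conjunction of any number of equality predicates has $A_0\le1$. A one-sided range predicate on an $\ell$-bit attribute is a disjoint union of at most $\ell+1$ subcubes. A Boolean combination of $p$ equality, inequality and one-sided range predicates is a sum of at most $2^p$ products of these predicates and their negations. It therefore has $A_0\le(2\ell+2)^p$.

**Example 2.** For even $m$, let $\mathrm{IP}$ be the inner product modulo 2 of the two halves of a row. It is a predicate query, being a formula of size $O(m^2)$ in tests of single bits. Every Fourier coefficient of $f=1-2\,\mathrm{IP}$ is $\pm2^{-m/2}$. If $g$ is within $1/3$ of $\mathrm{IP}$, then
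$$\tfrac13\le\mathbb E_x f(x)(1-2g(x))\le2^{-m/2}\Big(\tfrac53+2\sum_{v\ne0}|\hat g(v)|\Big).$$
Thus $A(\mathrm{IP})\ge2^{m/2}/6-1$.

### 3.3 Answering Queries of Small Norm

Our first mechanism combines Fourier sampling [12, 13] with randomized response.

**Theorem 5.** *Let $0<\alpha<1$. For the unpadded encoding, there is a Clifford mechanism with $t=\lceil16A_{\alpha/2}(q)^2/\alpha^2\rceil$ copies that has error at most $\alpha$ and is $(2t/n,0)$-DP.*

*Proof.* Let $g$ attain $A=A_{\alpha/2}(q)$. For each $j\le t$, publicly draw $v_j\ne0$ with probability $|\hat g(v_j)|/A$. Measure copy $j$ to get a row $x$, and reply with $y_j=v_j\cdot x\oplus z_j$. Here $z_j$ is a secret bit that equals 1 with probability $1/4$.

The variables $2A\operatorname{sgn}(\hat g(v_j))(-1)^{y_j}$ are independent, with magnitude $2A$ and mean $\frac1n\sum_i g(x_i)-\hat g(0)$. Their average has standard deviation at most $2A/\sqrt t\le\alpha/2$. Adding $\hat g(0)$ and clipping to $[0,1]$ gives error at most $\alpha$.

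Given the coins, the $y_j$ are independent. Each value of $y_j$ has probability at least $1/4$, which changes by at most $1/(2n)$ between neighbours. The likelihood ratio is therefore at most $(1+2/n)^t\le e^{2t/n}$. ∎

For instance, with $n=10^6$, any conjunction of equality predicates is answered with error $0.02$ and $\epsilon=0.08$ from $40{,}000$ copies. No Toffoli gate is used.

## 4 Lower Bounds for Clifford Mechanisms

The proof of the main bound has three steps. We first obtain two row distributions that the query distinguishes but parities do not. We then show that the copies may as well have been measured before the circuit starts. Finally, we change the distribution of one row at a time.

### 4.1 Two Fourier Lemmas

Put $\beta=1/(3A(q))$.

**Lemma 2.** *There are distributions $\mu_0,\mu_1$ on rows whose difference $h=\mu_1-\mu_0$ satisfies*
$$\sum_xh(x)q(x)\ge\frac23,\qquad\max_v\Big|\sum_xh(x)\chi_v(x)\Big|\le\beta .$$
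*Moreover, $\|\mu_0\|_2,\|\mu_1\|_2\le\beta$, where $\|\mu\|_2^2=\sum_x\mu(x)^2$.*

*Proof.* Let $\mathcal G$ be the convex set of functions $g$ with $\sum_{v\ne0}|\hat g(v)|\le A(q)$. Its uniform distance from $q$ is at least $1/3$, since otherwise shrinking a closer $g$ slightly would contradict minimality. By duality there is an $h$ with $\sum_x|h(x)|=2$ and $\langle h,q-g\rangle\ge2/3$ for all $g\in\mathcal G$.

Since $\mathcal G$ contains all constants, $h$ sums to zero. So $h=\mu_1-\mu_0$ for two distributions with disjoint supports. Taking $g=0$ gives the first claim. Taking $g=\pm A(q)\chi_v$ for $v\neq0$, and using $\langle h,q\rangle\le1$, gives the second. Parseval's identity gives $\|\mu_0\|_2^2+\|\mu_1\|_2^2=\|h\|_2^2\le\beta^2$. ∎

We fix this $h$ for the rest of the section.

**Lemma 3.** *Let $B_x$, for $x\in\{0,1\}^m$, be effects, and set $M_z=\sum_xh(z\oplus x)B_x$. Then $-I\preceq M_z\preceq I$. For uniformly random $z$, we have $\mathbb E_zM_z^2\preceq\beta^2I$.*

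*Proof.* Each $M_z$ is a difference of two averages of effects, which gives the first claim. For a unit vector $\psi$, the function $z\mapsto M_z\psi$ is the convolution of $h$ with $x\mapsto B_x\psi$. Parseval's identity gives $\mathbb E_z\|M_z\psi\|^2\le\beta^2\,\mathbb E_x\|B_x\psi\|^2\le\beta^2$. ∎

### 4.2 Privacy Hides Coherence

Let $\bar\rho_D$ be the reply produced when the record register of every copy is first dephased in the computational basis.

Dephasing copy $j$ means applying a uniformly random $Z^v$ to its record register. By Lemma 1, this is the same as applying to the reply the channel $\Lambda_j(\rho)=\mathbb E_vU_{j,v}\rho U_{j,v}^\dagger$, where $U_{j,v}$ corresponds to that $Z^v$. Hence $\bar\rho_D=\Lambda_1\cdots\Lambda_t(\rho_D)$. In particular, $\bar\rho_D$ is as private as $\rho_D$.

The next lemma rests on one observation. A test that detects interference between two records yields a measurement that guesses their XOR, and privacy forbids such a guess.

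**Lemma 4.** *Consider an $(\epsilon,\delta)$-DP Clifford mechanism. For every distribution $\mu$ on rows and every effect $B$,*
$$\mathbb E_{D\sim\mu^n}\big|\operatorname{tr}B(\rho_D-\bar\rho_D)\big|\le tn^2\big(e^{\epsilon/2}\|\mu\|_2+\sqrt\delta\big).$$

*Proof.* We have
$$\rho_D-\bar\rho_D=\sum_j\Lambda_1\cdots\Lambda_{j-1}(\rho_D-\Lambda_j\rho_D),$$
and adjoints of channels map effects to effects. It therefore suffices to bound $\mathbb E|\operatorname{tr}B(\rho_D-\Lambda_j\rho_D)|$ by $n^2(e^{\epsilon/2}\|\mu\|_2+\sqrt\delta)$, for each $j$ and each effect $B$.

For strings $u$ of the length of a record, define the Hermitian operators
$$B_u=\mathbb E_v(-1)^{u\cdot v}U_{j,v}^\dagger BU_{j,v}.$$
Then $\sum_uB_u=B$ and $B_0=\Lambda_j^*(B)$. Thus $\operatorname{tr}B(\rho_D-\Lambda_j\rho_D)=\sum_{u\ne0}\operatorname{tr}(B_u\rho_D)$. Parseval's identity gives
$$\sum_uB_u^2=\mathbb E_vU_{j,v}^\dagger B^2U_{j,v}\preceq I.\tag{2}$$

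The average $\mathbb E_v(-1)^{u\cdot v}Z^v|r\rangle\langle r'|Z^v$ vanishes unless $u=r\oplus r'$. By Lemma 1, a term with $u\ne0$ can therefore contribute only if $u$ is the XOR of two distinct records of the table. Counting all blank records as one, there are at most $\binom n2+n\le n^2$ such pairs.

Fix a pair. One member is a real record $r_i$; call the other $r'$, and let $u=r_i\oplus r'$. Condition on all rows except $x_i$, and let $D^0$ be $D$ with $x_i$ set to zero. By (2), the numbers $p(u)=\operatorname{tr}(B_u^2\rho_{D^0})$ sum to at most 1 over all $u$. The function $p$ does not depend on $x_i$. By Cauchy–Schwarz and privacy,
$$|\operatorname{tr}(B_u\rho_D)|\le\sqrt{\operatorname{tr}(B_u^2\rho_D)}\le e^{\epsilon/2}\sqrt{p(u)}+\sqrt\delta .$$
The map $x_i\mapsto u$ is injective, so Cauchy–Schwarz also gives $\mathbb E_{x_i\sim\mu}\sqrt{p(u)}\le\|\mu\|_2$. Summing over the pairs completes the proof. ∎

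### 4.3 Mechanisms with Few Copies

Let $\pi_k=\Pr[\mathrm{Bin}(t,1/N)>k]$. This is the probability that a given row appears in more than $k$ of the dephased copies.

**Lemma 5.** *Consider an $(\epsilon,\delta)$-DP Clifford mechanism. Fix all rows except row $i$, and write $\bar\rho_z$ for the dephased reply when $x_i=z$. For every effect $B$ and every integer $k\ge0$,*
$$\Big|\sum_zh(z)\operatorname{tr}(B\bar\rho_z)\Big|\le\pi_k+\sqrt{4e^{\epsilon/2}\beta(t+1)^{k/2}+2\delta}.$$

*Proof.* A dephased copy equals $|i\rangle|1,i,z\rangle$ with probability $1/N$. Otherwise it is in a state that does not depend on $z$. Conditioning on the set $S$ of copies of the first kind gives
$$\bar\rho_z=\sum_{S\subseteq[t]}p_S\,\theta_{S,z},\qquad p_S=N^{-|S|}(1-1/N)^{t-|S|}.$$
Let $d_S=\sum_zh(z)\operatorname{tr}(B\theta_{S,z})$. We must bound $|\sum_Sp_Sd_S|$. Since $|d_S|\le1$, the sets with $|S|>k$ contribute at most $\pi_k$. There are at most $L=(t+1)^k$ other sets.

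Changing $z$ to $z\oplus x$ applies a Pauli operator to the copies in $S$. By Lemma 1, $\theta_{S,z\oplus x}=U_{S,x}\theta_{S,z}U_{S,x}^\dagger$ for a unitary $U_{S,x}$ that does not depend on $z$. Define
$$M_{S,z}=\sum_xh(z\oplus x)\,U_{S,x}^\dagger BU_{S,x}.$$
Then $d_S=\operatorname{tr}(M_{S,z}\theta_{S,z})$ for *every* $z$.

We combine these operators into a single test. Let $E_z=\sum_{|S|\le k}M_{S,z}^2$, so that $\mathbb E_zE_z\preceq L\beta^2I$ by Lemma 3. For $\gamma>0$, let $\Pi_z$ project onto the eigenspaces of $E_z$ with eigenvalue above $\gamma$. Then $\Pi_z\preceq E_z/\gamma$. For a unit vector $\psi$ and $|S|\le k$,
$$\|M_{S,z}\psi\|^2\le2\|M_{S,z}(I-\Pi_z)\psi\|^2+2\|M_{S,z}\Pi_z\psi\|^2\le2\gamma+2\|\Pi_z\psi\|^2 .$$
Hence $d_S^2\le\operatorname{tr}(M_{S,z}^2\theta_{S,z})\le2\gamma+2\operatorname{tr}(\Pi_z\theta_{S,z})$. Summing over $S$ and then using privacy,
$$\sum_{|S|\le k}p_Sd_S^2\le2\gamma+2\operatorname{tr}(\Pi_z\bar\rho_z)\le2\gamma+2e^\epsilon\operatorname{tr}(\Pi_z\bar\rho_0)+2\delta .$$
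The left side does not depend on $z$. Averaging over uniform $z$ bounds it by $2\gamma+2e^\epsilon L\beta^2/\gamma+2\delta$. Take $\gamma=e^{\epsilon/2}\beta\sqrt L$ and apply Cauchy–Schwarz. ∎

**Theorem 6.** *Let $N\ge n$. Suppose a Clifford mechanism with $t$ copies answers $q$ with error at most $1/6$, and is $(\epsilon,\delta)$-DP with $\delta\le(48tn^2)^{-2}$. If $k\ge2$ is an integer with $\pi_k\le1/(12n)$, then*
$$A(q)\le192\,e^{\epsilon/2}\,n^2\,(t+1)^{k/2}.$$

*Proof.* Let $B$ be the effect with $\operatorname{tr}(B\rho_D)=\mathbb E\hat a$. By Lemma 2 and the error bound,
$$\mathbb E_{D\sim\mu_1^n}\operatorname{tr}(B\rho_D)-\mathbb E_{D\sim\mu_0^n}\operatorname{tr}(B\rho_D)\ge\tfrac23-\tfrac26=\tfrac13 .$$
Use Lemma 4 to replace $\rho_D$ by $\bar\rho_D$ in both terms. Then switch the rows from $\mu_0$ to $\mu_1$ one at a time, applying Lemma 5 at each step. With $\beta'=e^{\epsilon/2}\beta$, this gives
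$$\tfrac13\le2tn^2(\beta'+\sqrt\delta)+n\pi_k+2n\sqrt{\beta'(t+1)^{k/2}}+n\sqrt{2\delta}.$$
The two terms involving $\delta$ are each at most $1/24$, and $n\pi_k\le1/12$. So one of the two terms involving $\beta'$ is at least $1/12$. In either case $\beta'\ge1/(576\,n^2(t+1)^{k/2})$. Substituting $\beta=1/(3A(q))$ finishes the proof. ∎

If $t\le N^{1-\tau}$, then $\pi_k\le N^{-\tau(k+1)}/(k+1)!$, so we may take $k=\max\{3,\lceil1/\tau\rceil\}$. Together with Theorem 5 and (1), this gives the characterization.

**Corollary 1.** *Fix $0<\tau<1$. For a family of queries $q_m$ on $m$-bit rows and the unpadded encoding, the following are equivalent.*

1. *$A(q_m)\le\mathrm{poly}(m)$.*
2. *There are Clifford mechanisms with $n\le\mathrm{poly}(m)$ rows, at most $n^{1-\tau}$ copies and error at most $1/6$ that are $(1,(48n^3)^{-2})$-DP.*

*When these hold, one can take $\delta=0$.* ∎

By Example 2, inner product needs $2^{\Omega(m)}$ rows in this regime.

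Theorem 6 also applies to larger $t$. The bound $\pi_k\le(et/(Nk))^k$ shows that $k=\lceil\max\{2et/N,\log_2(12n)\}\rceil$ is always admissible. For $\epsilon\le1$, the theorem then gives
$$\log A(q)\le O\big((t/N+\log n)\log(t+1)\big).$$
So if $n$ and $t$ are polynomial in $m$, inner product requires $t=\Omega(Nm/\log m)$ copies.

### 4.4 Mechanisms without Padding

Without blank rows, a Pauli operator translates all the rows by the same string. A reply to $q$ is then also a reply to every translate of $q$. This limits accuracy regardless of $t$.

**Theorem 7.** *Let $N=n$ and $\epsilon>0$. If an $(\epsilon,\delta)$-DP Clifford mechanism with any number of copies answers $q$ with error $\alpha\le1/6$, then*
$$\alpha\ge\frac1{6\epsilon n}\left(\ln\frac1{A(q)^{-2}+9n\delta}-\epsilon\right).$$

*Proof.* Let $k=\max\{1,\lceil6\alpha n\rceil\}$, so that $k\le n$ and $k\le6\alpha n+1$. Let $\rho_z$ be the reply on the dataset whose first $k$ rows equal $z$ and whose other rows equal $0$.

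By Lemma 1, a unitary depending only on $x$ turns $\rho_z$ into the reply for the same dataset with $x$ XORed into every row. The true answer on that dataset is $\frac kn q(z\oplus x)+\frac{n-k}n q(x)$. Subtract the known second term from the estimate, multiply by $n/k$, and clip to $[0,1]$. This defines effects $B_x$ with
$$|\operatorname{tr}(B_x\rho_z)-q(z\oplus x)|\le\alpha n/k\le\tfrac16\quad\text{for all }x,z.$$

Define $M_z$ as in Lemma 3. Lemma 2 gives $\operatorname{tr}(M_z\rho_z)\ge1/3$. Applying privacy across the $k$ rows,
$$\tfrac19\le\mathbb E_z\operatorname{tr}(M_z^2\rho_z)\le e^{k\epsilon}\big(\mathbb E_z\operatorname{tr}(M_z^2\rho_0)+k\delta\big)\le e^{k\epsilon}(\beta^2+n\delta).$$
Take logarithms and use $k\le6\alpha n+1$. ∎

For inner product with $\epsilon\le1$, $m\to\infty$, $\epsilon n\to\infty$ and $n\delta\to0$, the error is therefore $\omega(1/(\epsilon n))$.

## 5 A Universal Clifford Mechanism for Padded Datasets

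We now assume $N\ge4n$. A parity of a measured record is a biased bit, and its bias is a count of rows. We treat this bias as the noise level of a channel. Codes near capacity turn a difference of one row into the difference between a readable message and a hidden one. This lets the server disclose the entry of a secret table indexed by the count, although the server never learns the count. Table lookups are enough to evaluate any formula.

### 5.1 Noise Levels and Boxes

Say that a random bit has *level* $y\ge0$ if it equals 1 with probability $p(y)=(1-e^{-y})/2$. Levels add when independent bits are XORed.

A bit that equals 1 with probability $c/N$ has level $\lambda(c)=-\ln(1-2c/N)$. For integers $0\le c\le n$ we have $0\le\lambda(c)\le\ln2$, and for $c<n$,
$$2/N\le\lambda(c+1)-\lambda(c)\le4/N.\tag{3}$$
This is where the padding is used.

Fix a binary matrix $H$ with $\kappa$ columns. A *box* at level $z$ with content $u\in\{0,1\}^w$ is the triple
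$$(G,\;He,\;Ge\oplus u).$$
Here $G$ is a fresh uniform $w\times\kappa$ matrix, and $e$ consists of $\kappa$ independent bits of level $z$.

**Lemma 6.** *For $0<\eta<1/2$, one can choose $\kappa=\mathrm{poly}(N,w,\log(1/\eta))$ and construct $H$ in polynomial time so that the following hold for every content $u$.*

1. *At level 5, the content can be recovered in polynomial time with probability at least $1-\eta$.*
2. *At any level in $[5+1/N,\,8]$, the box is within $\eta$ of a box at the same level with uniformly random content.*

*Proof.* Put $p^*=p(5+\frac1{2N})$, and define $\gamma$ by $3\gamma=h_2(p^*)-h_2(p(5))$. Then $\gamma=\Theta(1/N)$. Apply Theorem 2 with crossover probability $p(5)$, and let $H$ be a parity-check matrix of the code. It has $r\le\kappa(h_2(p(5))+\gamma)$ rows.

For the first claim, sample a uniform solution $f$ of $Hf=He$. Then $f\oplus e$ is a uniform codeword independent of $e$. Decoding $f$ therefore recovers $e$, and hence $u$, except with probability $2^{-\kappa^{0.49}}$.

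For the second claim, Hoeffding's inequality puts the relative weight of $e$ in $[p^*,1/2]$, except with probability $2e^{-\Omega(\kappa/N^2)}$. Conditioned on any such weight, $e$ is uniform on a set of size at least
$$\frac{2^{\kappa h_2(p^*)}}{\kappa+1}\ge\frac{2^{r+2\gamma\kappa}}{\kappa+1}.$$
By Theorem 3, $Ge$ is then within $\frac12\sqrt{(\kappa+1)2^{w-2\gamma\kappa}}$ of uniform, jointly with $G$ and $He$. A polynomially large $\kappa$ makes the total error in each claim at most $\eta$. ∎

### 5.2 Looking Up a Secret Table

Suppose the server has two sources of independent bits, with levels $\lambda(c)$ and $\lambda(n-c)$, for an unknown $c\in\{0,\dots,n\}$. It holds a secret table $W:\{0,\dots,n\}\to\{0,1\}^w$. Let $0<\sigma\le1/2$.

**Algorithm 1: Lookup.**

1. Draw independent secrets $\xi,\xi'$ from $\mathcal N(2,\sigma^2)$ conditioned on $[1,3]$. For the analysis, write $y=\xi+\lambda(c)$ and $y'=\xi'+\lambda(n-c)$. Both lie in $[1,4]$.
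2. For each $d\in\{0,\dots,n\}$, draw a uniform string $P(d)$ and set $P'(d)=P(d)\oplus W(d)$.
3. Prepare two lists of contents, indexed by $j\in\{N,\dots,4N\}$. In the first list, put $P(d)$ at position $\lceil N(\xi+\lambda(d))\rceil$. In the second, put $P'(d)$ at position $\lceil N(\xi'+\lambda(n-d))\rceil$. Fill all other positions with independent uniform strings.
4. For each position $j$ of the first list, XOR $\kappa$ fresh bits from the first source with secret bits of level $\xi+5-j/N$. Use the result as $e$ to output a box with the listed content. This box has level $y+5-j/N$. Do the same for the second list, using the second source and $\xi'$.
5. Output $\kappa'$ further bits from the first source, each XORed with a secret bit of level $\xi$. Do the same for the second source with $\xi'$. These *probe* bits have levels $y$ and $y'$.

By (3), the positions chosen within each list in step 3 are distinct. The matrices $G$ are public coins. All other output is a public linear function of the source bits, XORed with a secret string that does not depend on $c$.

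**Lemma 7.** *Algorithm 1 has the following properties.*

1. *For fixed $c,W,\xi,\xi'$, its output is within $n\eta$ of a distribution that depends only on $(y,y',W(c))$.*
2. *For $0<\theta<1$, suppose $\eta\le\theta/8$. With $\kappa'=\mathrm{poly}(N,\kappa,1/\sigma,1/\theta)$, the analyst recovers $W(c)$ in polynomial time with probability at least $1-\theta$.*

*Proof.* For $d<c$, the box holding $P(d)$ has level at least
$$5+\lambda(c)-\lambda(d)-1/N\ge5+1/N,$$
by (3). All boxes have level at most 8. The same bounds hold for the box holding $P'(d)$ when $d>c$. Given all the contents, the boxes are independent. By Lemma 6, replacing the contents of these $n$ boxes with fresh uniform strings changes the output distribution by at most $n\eta$.

After this replacement, only one of the shares $P(d),P'(d)$ remains for each $d\ne c$. The contents are therefore uniform subject to a single constraint: position $\lceil Ny\rceil$ of the first list and position $\lceil Ny'\rceil$ of the second XOR to $W(c)$. The levels of all boxes and probes are determined by $y$ and $y'$. This proves the first claim.

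For the second claim, let $\zeta>0$ be small. The inverse of $p$ is Lipschitz on $p([1,4])$. So $\kappa'=O(\zeta^{-2}\log(16/\theta))$ probes give $\hat y\in[1,4]$ with $|\hat y-y|\le\zeta$, except with probability $\theta/8$.

The density of $\xi$ is $O(1/\sigma)$. Hence $y$ lies within $\zeta$ of a multiple of $1/N$ with probability $O(N\zeta/\sigma)$. Outside these two events, $j=\lceil N\hat y\rceil$ equals $\lceil Ny\rceil$, the position of $P(c)$.

The analyst now draws a vector $e'$ of independent bits of level $j/N-\hat y\ge0$, and XORs $(He',Ge')$ into box $j$. The result is a box with the same content at level $5+y-\hat y$. It is within $\kappa\zeta$ of a box at level 5, so Lemma 6 recovers $P(c)$.

For a sufficiently small inverse-polynomial $\zeta$, the total failure probability is at most $\theta/2$. The same procedure recovers $P'(c)$, and $W(c)=P(c)\oplus P'(c)$. ∎

### 5.3 From Lookups to Arbitrary Mechanisms

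The next lemma is the standard randomization of branching programs [10, 11].

**Lemma 8.** *Let $f(c_1,\dots,c_K,R)$ be a function of integers $c_j\in\{0,\dots,n\}$, written in binary, and a string $R$. Suppose its output bits have formulas of total size $s$. Given $R$, one can sample tables $W_1,\dots,W_K$ of width $w=\mathrm{poly}(s)$, in time $\mathrm{poly}(s,n,K)$, with the following property. The tuple $(W_1(c_1),\dots,W_K(c_K))$ determines the value of $f$ in polynomial time, and its distribution depends only on that value.*

*Proof.* Treat each output bit independently. Take its sequence $g_1,\dots,g_L$ from Theorem 4. Draw uniform $\varphi_1,\dots,\varphi_{L-1}\in S_5$, and let $\varphi_0$ and $\varphi_L$ be the identity. The elements $\varphi_{i-1}^{-1}g_i\varphi_i$ are uniform subject to having product $g_1\cdots g_L$.

Let $W_j(d)$ list the values taken, when $c_j=d$, by the elements that read a bit of $c_j$. Append the elements that read $R$ to every entry of $W_1$, and pad all entries to a common width. ∎

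In the following theorem, running times count real arithmetic and the sampling of Gaussian and Bernoulli variables as unit operations.

**Theorem 8.** *There is an absolute constant $C$ for which the following holds. Let $0<\epsilon\le1$, $0<\delta<1/2$, and*
$$N\ge\max\Big\{4n,\;\frac{C\sqrt{nm}\,\log(nm/\delta)}{\epsilon}\Big\}.$$
*Let $R$ be a random string. Suppose that $D\mapsto F(D,R)$ is $(\epsilon/2,\delta/2)$-DP, and that the output bits of $F$ have formulas of total size $s$.*

*Then there is an $(\epsilon,\delta)$-DP Clifford mechanism with $\mathrm{poly}(N,m,s,\log(1/\delta))$ copies from whose reply the analyst recovers $F(D,R)$ with probability at least $1-1/n$. It uses only CNOT gates, computational-basis measurements and a classical random ancilla. Given $R$, the server and the analyst run in time polynomial in the same parameters.*

*Proof.* **The counts.** For $a\in\{0,1\}^b$ and $l\in[m]$, define
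$$c_{a,l}=\#\{i<n:\ a\cdot i\oplus x_{i,l}=1\},$$
where $x_{i,l}$ is bit $l$ of row $i$. There are $K=2^bm\le2nm$ such counts, and each changes by at most 1 between neighbours.

Measuring a copy gives a uniformly random record $(o,i,x)$ of the table, where $o$ is its leading bit. Blank records are zero. Hence the parity $a\cdot i\oplus x_l$ has level $\lambda(c_{a,l})$, and the parity $o\oplus a\cdot i\oplus x_l$ has level $\lambda(n-c_{a,l})$. Using a fresh copy for each bit, the server has both sources that Algorithm 1 needs for every count.

The counts determine the dataset, because Fourier inversion gives
$$(-1)^{x_{i,l}}=2^{-b}\sum_a(-1)^{a\cdot i}(n-2c_{a,l}).$$
Iterated integer addition has polynomial-size formulas. So $F$, as a function of the counts and $R$, has formulas of total size $\mathrm{poly}(s,n)$.

**The mechanism.** The server samples $R$ and then the tables of Lemma 8. It runs Algorithm 1 independently for each count, with
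$$\sigma^{-2}=2\ln(128K/\delta),\qquad\eta=\frac{\delta}{32Kn},\qquad\theta=\frac1{Kn}.$$
The reply is a public linear function of the measured records, XORed with a secret data-independent string. That string is the ancilla, and the linear function is computed with CNOT gates.

The number of copies is $2K((3N+1)\kappa+\kappa')$, which is polynomial. By Lemma 7 and a union bound, all lookups succeed with probability at least $1-1/n$. Lemma 8 then yields $F(D,R)$.

**Privacy.** Let $Y$ be the vector of all $2K$ values $y,y'$. By Lemmas 7 and 8, the reply is within $Kn\eta=\delta/32$ of a fixed randomized function of $(F(D,R),Y)$.

Next remove the conditioning to $[1,3]$ from the Gaussian variables, extending that function arbitrarily. This costs at most $2K\cdot2e^{-1/(2\sigma^2)}=\delta/32$ in distance.

Now $Y$ is a Gaussian mechanism, and by (3) its Euclidean sensitivity is at most $4\sqrt{2K}/N$. For sufficiently large $C$, Theorem 1 shows that it is $(\epsilon/2,\delta/4)$-DP. Its noise is independent of $R$, so the pair $(F(D,R),Y)$ is $(\epsilon,3\delta/4)$-DP.

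On every dataset, the actual reply is within $\delta/16$ of a post-processing of this pair. It is therefore $(\epsilon,\delta')$-DP with
$$\delta'=\frac{3\delta}4+(1+e^\epsilon)\frac{\delta}{16}\le\delta .\qquad∎$$

**Corollary 2.** *Let $\epsilon,\delta,N$ be as in Theorem 8, and let $q$ have a formula of size $s$. There is an $(\epsilon,\delta)$-DP Clifford mechanism for $q$ with $\mathrm{poly}(N,m,s,\log(1/\delta))$ copies and error at most $3/(\epsilon n)$.*

*Proof.* Let $R$ be an integer with $\Pr[R=j]\propto e^{-\epsilon|j|/2}$, and let $F$ be $\sum_iq(x_i)+R$ clipped to $[0,n]$. This is $(\epsilon/2,0)$-DP. Clipping $R$ to $[-n,n]$ first does not change $F$, so $F$ has formulas of size $\mathrm{poly}(n,s)$.

We have $\mathbb E|R|\le1/\sinh(\epsilon/2)\le2/\epsilon$. The analyst divides the decoded value by $n$, so the error is at most $2/(\epsilon n)+1/n\le3/(\epsilon n)$. ∎

In particular, once $n\ge C^2m\log^2(nm/\delta)/\epsilon^2$, we may take $N=4n$. Inner product is then answered with error $3/(\epsilon n)$ from polynomially many copies. Theorems 6 and 7 show that both the large number of copies and the padding are needed.

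## 6 Delegating the Mechanisms with the Quantum One-Time Pad

The client encrypts each copy with an independent random Pauli operator, so the server's input is maximally mixed. The server runs its circuit without sending any intermediate message. By Lemma 1, the client recovers $\rho_D$ by applying $U_P^\dagger$, where $P$ is the combined key.

In Theorems 5 and 8 the reply is classical. It has the form $\Gamma r\oplus Z$, where $r$ lists the measured records, $\Gamma$ is a public binary matrix and $Z$ is the server's secret string. To decrypt, the client XORs in $\Gamma$ applied to the bit-flip part of its key. It evaluates no predicate and adds no noise.

The server knows the noise, so we assume that it follows the protocol, does not see the decrypted reply, and does not collude with the analyst. The polynomials in Theorem 8 are large, and preparing the copies costs the client more than evaluating the query would. The theorem establishes what is possible without interaction, and is not a practical saving.

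## 7 Related Work

Differential privacy is due to Dwork et al. [2], and a quantum version to Zhou and Ying [4]. Angrisani, Doosti and Kashefi [5] studied the privacy that quantum encodings provide by themselves. The closest work to ours is [1], which supplies the setting and the question, and whose Clifford-only example is a single binary attribute. Alabi and Khabiboulline [22] obtain constant-error two-party privacy for Hamming distance using an interactive quantum protocol under a message-preserving notion of honesty.

Homomorphic evaluation of Clifford circuits under the QOTP is standard; see Broadbent and Jeffery [14]. Information-theoretically secure quantum fully homomorphic encryption is impossible at polynomial cost [15, 16]. Theorem 8 is consistent with this, since it uses a linear circuit whose long reply is decoded by the analyst.

Gosset, Kothari and Zhang [13] bound the $T$-count of a Boolean function from above by its spectral norm, and from below by its non-adaptive parity decision tree complexity. They use Fourier sampling, which goes back to Bruck and Smolensky [12], and Theorem 5 is a direct use of that idea. Their lower bounds concern circuits that compute the function into an output qubit. Ours allow replies of any length and use privacy as the constraint.

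Lemmas 2 and 3 adapt standard tools from factorization-norm lower bounds in communication complexity [17]. Factorization norms also characterize non-interactive local privacy [18]. Those results do not cover our setting, where the server acts jointly on coherent copies, its noise may be correlated across them, and only the whole reply is private. Lemmas 4 and 5 address these differences.

The boxes of Section 5 are wiretap codes [19], in the syndrome-and-hash form of fuzzy extractors [7]. Secure computation from one-way noisy channels was studied by Garg et al. [20], and splitting a secret between two complementary tests is a familiar device in that area.

Closest in spirit to Theorem 8 is the result of Bitansky, Erabelli, Garg and Ishai [21] that every finite function has a statistically secure additive randomized encoding. There the input holders design their encoders for the function being computed. Here the data supplies only uniform samples from a fixed table, and all nonlinearity must be extracted from the randomness of that sampling. Algorithm 1 does this, and reveals in addition only a differentially private estimate of each count.

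## 8 Conclusion

We have identified two regimes for Clifford-only private counting. With at most $n^{1-\Omega(1)}$ copies, the approximate spectral norm determines, up to a polynomial, how many rows are needed for constant error. With blank rows and polynomially many copies, every query with a small formula can be answered with the accuracy of the Laplace mechanism, up to a constant and under approximate privacy.

One case remains open. For the unpadded encoding with polynomially many copies, far more than $n$, Theorem 7 rules out Laplace accuracy but not constant error. We do not know whether inner product can then be answered with polynomially many rows. We also do not know whether Theorem 8 holds with $\delta=0$, or how far its number of copies can be reduced.
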